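# A Data-Rate Theorem for Synchronization of Stochastic Linear Systems over Broadcast Networks with Application to Distributed Estimation of Averages

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much identical unstable linear agents must communicate to synchronize in mean square without disturbing their average. The agents are stabilizable and broadcast without error over a known, fixed, strongly connected directed graph. We find the region of feasible bit rates, up to its boundary. It is a polyhedron that depends on the dynamics only through $h$, the logarithm of the Mahler measure. Each interior point is attained by a single protocol for all initial states and noises with bounded second moments, however correlated. No protocol can operate outside the region if the noises are exogenous and the initial states have finite joint differential entropy given the noises. In particular, fewer than $2h$ bits per agent per step always suffice, and the threshold on an undirected ring of $m$ agents is $\frac32(1-\frac1m)h$. When a moment of order above two is bounded, we also obtain the exact thresholds on the frequency of event-triggered packets of a given size. The results are then applied to the distributed estimation of the average of locally observed processes.

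## 1. Introduction

Unstable agents drift apart unless they keep exchanging information, so their synchronization depends on both the dynamics and the network. For single-input agents with a common static gain, You and Xie (2011) express this dependence as a bound on the Mahler measure in terms of the Laplacian eigenratio. Yan, Mo and Ishii (2022) consider agents driven by arbitrarily correlated noises. They ask for bounded disagreement together with *consistency*, which means that the control does not affect the average state. Under the same eigenratio condition, they meet both requirements with event-triggered broadcasts. Following Yan et al. (2021), they then use consistency to build local estimates whose average is the Kalman estimate.

These results leave open how far communication can be reduced. For a single feedback loop, the data-rate theorem gives the answer: the threshold is $h$ bits per step (Nair and Evans, 2004; Tatikonda and Mitter, 2004). Pearson et al. (2017) give its counterpart for encoders that may remain silent at no cost. For networks, sufficient rates are provided by Li et al. (2011) for integrators, by Qiu et al. (2016) for oscillators, and by You and Xie (2011) for unstable agents without noise.

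The difficulty in finding necessary rates is that consistency forces every agent to learn a sum of all agents' data, and messages may be mixed arbitrarily along the cycles of the graph. For related computation problems, Su and El Gamal (2010) and Kowshik and Kumar (2012) derive cut-set bounds that do not match their schemes on general graphs. Zhou and Sun (2026) study sums over point-to-point links and pose the improvement of the cut-set bound as an open problem. Ballan and Cohen (2026) address the optimality of tree schedules in such networks. For broadcast communication, Ma et al. (2009) characterize the single-hop case with one sink.

In this work, we solve the broadcast problem on every fixed, strongly connected graph known to the agents. Let $R_j$ be the rate of agent $j$, and let $\partial U$ be the set of agents outside $U$ that are heard in $U$. The condition is that $R_j\ge h$ for all $j$ and that, for some probability vector $\pi$,

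$$\sum_{j\in\partial U}(R_j-h)\ \ge\ h\sum_{j\notin U\cup\partial U}\pi_j\qquad\text{for every nonempty set } U \text{ of agents}.\tag{1}$$

Interior points are feasible whenever second moments are bounded. The condition is necessary for exogenous noises and nondegenerate initial states. With equal rates, the cut-set bound gives only $R\ge h$ on every graph, whereas the true threshold ranges from $h$ to $2(1-1/m)h$.

The main new ingredient is an information inequality that extracts the vector $\pi$ from an arbitrary protocol. The matching protocol combines known tools: zooming quantizers, aggregation along trees, and linear network coding. It requires no eigenratio condition, but unlike a static law it is designed from the whole graph.

## 2. Problem Formulation

Consider $m\ge2$ agents with dynamics

$$\eta_i(k+1)=S\eta_i(k)+Bu_i(k)+L_iz_i(k),\qquad i\in\mathcal V=\{1,\dots,m\},\tag{2}$$

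where $\eta_i(k)\in\mathbb R^n$ is observed by agent $i$. The input $u_i(k)$ and the noise $z_i(k)$ may have any dimension. A bar denotes the average over the agents, and $\bar L_z(k)\triangleq\frac1m\sum_iL_iz_i(k)$. As in Yan, Mo and Ishii (2022), the agents *synchronize* if the following two conditions hold.

1. **Consistency:** almost surely, for all $k\ge0$,
$$\bar\eta(k+1)=S\bar\eta(k)+\bar L_z(k).\tag{3}$$
2. **Consensus:** for every $i$,
$$\sup_k\mathbb E\|\eta_i(k)-\bar\eta(k)\|^2<\infty.\tag{4}$$

All logarithms are to base 2. Counting eigenvalues with multiplicity, define

$$h\triangleq\sum_{j:\,|\lambda_j(S)|>1}\log|\lambda_j(S)|.$$

Agent $i$ hears the agents in $\mathcal N_i\subseteq\mathcal V\setminus\{i\}$, which defines a directed graph $\mathcal G$. For $U\subseteq\mathcal V$, let $\partial U\triangleq(\bigcup_{i\in U}\mathcal N_i)\setminus U$ and $U^c\triangleq\mathcal V\setminus U$. For a vector $p$, write $p(U)\triangleq\sum_{j\in U}p_j$.

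**Assumption 1.** The pair $(S,B)$ is stabilizable, $h>0$, and $\mathcal G$ is strongly connected. Moreover, $\mathbb E\|\eta_i(0)\|^2<\infty$ and $\sup_k\mathbb E\|z_i(k)\|^2<\infty$ for all $i$.

The noises may thus be correlated in time, among agents, and with the states. Lower bounds require some genuine uncertainty, and only for them do we add the next assumption. We write $H$ for entropy, $H_d$ for differential entropy, and $I$ for mutual information.

**Assumption 2.** The stacked initial state $\eta(0)$ and the collection $z$ of all noises are exogenous, that is, generated independently of the protocol. Moreover, $H_d(\eta(0)\mid z)>-\infty$.

This holds, for instance, if $\eta(0)$ is Gaussian with nonsingular covariance and independent of the exogenous noises. Independence among agents is not required.

### 2.1 Communication and control strategies

At time $k$, agent $i$ broadcasts a message $M_i(k)$. The message is any measurable function of $\eta_i(0),\dots,\eta_i(k)$ and of the messages that the agent has heard before time $k$. The input $u_i(k)$ may also use the messages heard at time $k$. All these functions may depend on $i$, $k$, the graph, and a shared random variable independent of $(\eta(0),z)$. We consider two ways to count communication.

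*Bit rates.* The message $M_i(k)$ is a word of a prefix-free binary code that is fixed in advance for each $i$ and $k$. The code may consist of the empty word alone. The protocol *has rates* $R=(R_1,\dots,R_m)$ if

$$\limsup_{k\to\infty}\frac1k\sum_{t<k}\mathbb E[\text{length of }M_i(t)]\le R_i\quad\text{for all }i.$$

*Event frequencies.* For a fixed integer $b\ge0$, the message $M_i(k)$ is either a $b$-bit packet or silence. The triggering rule is arbitrary. The protocol *has frequencies* $f=(f_1,\dots,f_m)\in[0,1]^m$ if

$$\limsup_{k\to\infty}\frac1k\sum_{t<k}\Pr(M_i(t)\text{ is a packet})\le f_i\quad\text{for all }i.$$

Finally, let $\mathcal R$ be the set of $R\in[h,\infty)^m$ that satisfy (1) for some probability vector $\pi$. It is a polyhedron, and it is closed under increasing any rate.

## 3. Performance Analysis

We prepare the main theorems with three lemmas. The first yields the lower bound, and the other two yield the protocol.

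### 3.1 An information inequality for broadcast protocols

Suppose that agent $i$ holds a random input $X_i$, and write $X=(X_1,\dots,X_m)$ and $X_U=(X_i)_{i\in U}$. Let $M_1,\dots,M_K$ be discrete messages of finite entropy, listed in order of transmission. Message $M_t$ has a predetermined sender $j(t)$. It is a function of $X_{j(t)}$ and of the earlier messages from $\mathcal N_{j(t)}$. Let $\mathbf M_U$ collect all messages sent by members of $U$.

**Lemma 1.** *Let $Y$ be a random variable with $I(X;Y)<\infty$. Suppose that, for all $i$ and $U$,*

$$I(X;Y\mid X_i,\mathbf M_{\mathcal N_i})\le\varepsilon,\qquad I(X_U;X_{U^c})\le c.$$

*Then there are numbers $p_j\ge0$ and $\ell_j$ such that*

$$p(\mathcal V)\le I(X;Y),\qquad I(X;Y\mid X_{\mathcal V\setminus j})-\varepsilon\le\ell_j\le H(\mathbf M_j),\tag{5}$$

*and, for every nonempty proper subset $U$,*

$$\sum_{j\in\partial U}\big(H(\mathbf M_j)-\ell_j\big)+p(U\cup\partial U)\ \ge\ I(X;Y)-2\varepsilon-c.\tag{6}$$

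**Proof.** Write $\Pi_t=(M_1,\dots,M_t)$ and define

$$\ell_j\triangleq\sum_{t:\,j(t)=j}H(M_t\mid\Pi_{t-1}),\qquad p_j\triangleq\sum_{t:\,j(t)=j}I(M_t;Y\mid\Pi_{t-1}).$$

These numbers do not depend on $U$. If $Z$ is a function of $X$ that determines $(X_i,\mathbf M_{\mathcal N_i})$ for some $i$, then data processing gives

$$I(X;Y\mid Z)=I(X;Y)-I(Z;Y)\le\varepsilon.\tag{7}$$

We have $p(\mathcal V)=I(\Pi_K;Y)\le I(X;Y)$. Also $\ell_j\le H(\mathbf M_j)$, because conditioning reduces entropy. A message not sent by $j$ is determined by $X_{\mathcal V\setminus j}$ and the earlier messages. Hence, by (7),

$$\ell_j\ge H(\Pi_K\mid X_{\mathcal V\setminus j})\ge I(\Pi_K;Y\mid X_{\mathcal V\setminus j})\ge I(X;Y\mid X_{\mathcal V\setminus j})-\varepsilon.$$

This proves (5). Now fix $U$ and put

$$\Phi_t\triangleq I(X_U;Y\mid\Pi_t),\qquad \Psi_t\triangleq I(X_U;X_{U^c}\mid\Pi_t),\qquad \gamma_t\triangleq I(M_t;X_U\mid\Pi_{t-1},Y).$$

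*Step 1: what $U$ must hear.* By induction on $t$, everything sent or heard in $U$ is a function of $(X_U,\mathbf M_{\partial U})$. Thus (7) gives

$$I(X;Y)-\varepsilon\le I(X_U,\mathbf M_{\partial U};Y)=\Phi_0+H(\mathbf M_{\partial U}\mid X_U)-H(\mathbf M_{\partial U}\mid X_U,Y).$$

The first entropy is at most $\sum_{j\in\partial U}H(\mathbf M_j)$. The second is at least

$$\sum_{t:\,j(t)\in\partial U}H(M_t\mid\Pi_{t-1},X_U,Y)=\sum_{j\in\partial U}(\ell_j-p_j)-\sum_{t:\,j(t)\in\partial U}\gamma_t.$$

Since $\gamma_t\ge0$, it follows that

$$I(X;Y)-\varepsilon\le\sum_{j\in\partial U}\big(H(\mathbf M_j)-\ell_j\big)+p(\partial U)+\Phi_0+\sum_{t:\,j(t)\notin U}\gamma_t.\tag{8}$$

*Step 2: the last two terms of (8).* Expanding $I(X_U;Y,M_t\mid\Pi_{t-1})$ in both orders yields

$$\Phi_t-\Phi_{t-1}=\gamma_t-I(M_t;X_U\mid\Pi_{t-1}).$$

If $j(t)\in U$, then $M_t$ is a function of $(X_U,\Pi_{t-1})$, and the right side equals $-I(M_t;Y\mid\Pi_{t-1})$. Summing over all $t$, we obtain

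$$\Phi_0+\sum_{t:\,j(t)\notin U}\gamma_t=p(U)+\Phi_K+\sum_{t:\,j(t)\notin U}I(M_t;X_U\mid\Pi_{t-1}).\tag{9}$$

*Step 3: the remainder.* We use a monotonicity argument familiar from secret key agreement (Maurer, 1993; Ahlswede and Csiszár, 1993). If $j(t)\notin U$, then $M_t$ is a function of $(X_{U^c},\Pi_{t-1})$, so

$$\Psi_{t-1}=\Psi_t+I(M_t;X_U\mid\Pi_{t-1}).$$

If $j(t)\in U$, the symmetric identity gives $\Psi_t\le\Psi_{t-1}$. The last sum in (9) is therefore at most $c-\Psi_K$. Moreover, by (7),

$$\Phi_K\le\Psi_K+I(X_U;Y\mid\Pi_K,X_{U^c})\le\Psi_K+\varepsilon.$$

Hence (9) is at most $p(U)+c+\varepsilon$. Substituting this into (8) proves (6). $\square$

### 3.2 Computing a sum at every agent

We next show that the rates in (1) suffice for adding integers. In this construction, $\pi_j$ is the fraction of the digits of the sum that are assembled at agent $j$.

We use the linear multicast theorem (Li et al., 2003; Jaggi et al., 2005). Consider an acyclic network with integer capacities and one source, in which every cut between the source and a sink has capacity at least $d$. Over any finite field with more elements than there are sinks, some linear code delivers the same $d$ source symbols to all sinks.

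**Lemma 2.** *Let $R$ be an interior point of $\mathcal R$. There are constants $D$, $c_0$ and $r_i<R_i/h$ with the following property. For every integer $N\ge2$, if agent $i$ holds $a_i\in\{0,\dots,N-1\}$, then all agents can learn $\sum_ia_i$ in $D$ rounds of broadcasts. The message lengths are fixed in advance, and agent $i$ sends at most $r_i\log N+c_0$ bits in total.*

**Proof.** By strong connectivity, $\partial U\ne\emptyset$ for every nonempty proper $U$. A small increase of all rates therefore compensates for a small change of $\pi$ in (1). Since $R$ is interior, we can find integers $q\ge1$ and $\alpha_i,\sigma_i\ge0$ such that $\pi_i=\alpha_i/q$ and the rates $h(1+\sigma_i/q)<R_i$ satisfy (1). With $\beta_i\triangleq\alpha_i+\sigma_i$, this reads

$$\alpha(\mathcal V)=q,\qquad\beta(\partial U)+\alpha(U)\ge q\quad\text{for all nonempty }U.\tag{10}$$

Fix an integer $\nu\ge1$. Write each $a_i$ with $\nu q$ digits in base $g=\lceil N^{1/(\nu q)}\rceil$, and take a prime $Q$ with $mg<Q\le2mg$. It suffices to compute the $\nu q$ sums of corresponding digits in $\mathbb F_Q$, since none of them reaches $Q$.

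*Aggregation.* Assign $\nu\alpha_v$ digit positions to agent $v$, and fix a spanning tree directed toward $v$. For these positions, each $i\ne v$ adds its own digits to the partial sums of its children and broadcasts the result once. Running all trees in parallel takes $m-1$ rounds. Agent $i$ sends $\nu(q-\alpha_i)$ symbols and ends up with $\nu\alpha_i$ complete sums.

*Dissemination.* We use $\nu'=\nu+m-1$ further rounds, in each of which agent $i$ broadcasts $\beta_i$ symbols. As in Ahlswede et al. (2000), unfold the network in time. It has a source, vertices $(i,t)$ for $0\le t\le\nu'$, vertices $[i,t]$ for $0\le t<\nu'$, and the following arcs:

- from the source to $(i,0)$, with capacity $\nu\alpha_i$;
- from $(i,t)$ to $[i,t]$, with capacity $\beta_i$;
- from $(i,t)$, and from each $[j,t]$ with $j\in\mathcal N_i$, to $(i,t+1)$, with capacity $\nu q$.

We claim that every cut between the source and a sink $(v,\nu')$ has capacity at least $\nu q$. We may assume that it contains no arc of the third type. Let $U_t$ be the set of $i$ for which $(i,t)$ is on the sink side. Then $U_0\supseteq U_1\supseteq\dots\supseteq U_{\nu'}\ni v$, so $U_t=U_{t+1}$ for at least $\nu$ values of $t$. For each such $t$, the cut contains the arc from $(j,t)$ to $[j,t]$ for every $j\in\partial U_t$. By (10), these arcs have total capacity at least $q-\alpha(U_t)\ge q-\alpha(U_0)$. The source arcs contribute $\nu\alpha(U_0)$, which proves the claim.

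Since $Q>m$, a linear code delivers $\nu q$ symbols to all $m$ sinks. The source arcs have total capacity exactly $\nu q$, so the encoding at the source is invertible. We may therefore take the symbols on these arcs to be the complete sums already held by the agents. The operations at $[j,t]$ are performed by the agents that hear $j$.

In total, agent $i$ sends $\nu(q+\sigma_i)+(m-1)\beta_i$ symbols. Each takes $\lceil\log Q\rceil\le(\log N)/(\nu q)+\log(8m)$ bits. We can thus take

$$r_i=1+\frac{\sigma_i}{q}+\frac{(m-1)\beta_i}{\nu q},$$

which is below $R_i/h$ for large $\nu$. $\square$

### 3.3 Quantization with a common scale

Each agent can remove the effect of its own inputs from its state. Let

$$\chi_i(k+1)=S\chi_i(k)+Bu_i(k),\qquad\chi_i(0)=0,\qquad\xi_i\triangleq\eta_i-\chi_i,$$

so that $\xi_i(k+1)=S\xi_i(k)+L_iz_i(k)$. We encode $\xi_i$ by a zooming quantizer, in the spirit of Nair and Evans (2004) and Kostina et al. (2018). All agents use the same scale, so that their quantized values can be added as integers.

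Put $S$ in real Jordan form and use the maximum norm. Divide time into periods of length $\tau$. Let $S_l$ be the Jordan block that contains coordinate $l$, and set $N_l\triangleq\max\{1,\lceil4\|S_l^\tau\|\rceil\}$. Powers of a Jordan block grow like those of its spectral radius, up to a polynomial factor. Hence

$$\sum_{l=1}^n\log N_l\le\tau h+O(\log\tau).\tag{11}$$

Start with $\hat\xi_i(0)=0$ and $\Delta(-1)=1$. In period $s$, define

$$e_i(s)\triangleq\xi_i(s\tau)-\hat\xi_i(s),\qquad F(s)\triangleq\max\{1,\max_i\|e_i(s)\|\},$$

$$\Delta(s)\triangleq\min\Big\{2^J\Delta(s-1),\ \big\lceil\max\{F(s),\Delta(s-1)/2\}\big\rceil_2\Big\}.\tag{12}$$

Here $\lceil x\rceil_2$ is the least power of two not below $x$, and $J$ is a positive integer or $\infty$. If $\|e_i(s)\|\le\Delta(s)$, let $q_{il}(s)$ be an integer nearest to $N_le_{il}(s)/\Delta(s)$. Otherwise let $q_{il}(s)=0$ for all $l$. Finally, update

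$$\hat\xi_i(s+1)=S^\tau\big(\hat\xi_i(s)+d_i(s)\big),\qquad d_{il}(s)\triangleq q_{il}(s)\Delta(s)/N_l.\tag{13}$$

**Lemma 3.** *Let $\Lambda\triangleq\|S^\tau\|$. Take either $\theta=0$ and $J=\infty$, or $\theta>0$ and $J=\lceil(1+(1+\theta)\log(2\Lambda))/\theta\rceil$. If the initial states and noises have uniformly bounded moments of order $2+2\theta$, then $F(s)$ and $\Delta(s)$ have uniformly bounded second moments.*

**Proof.** Note that $\Lambda>1$. By (12),

$$\max\{1,\Delta(s-1)/2\}\le\Delta(s)\le\max\{2F(s),\Delta(s-1)/2\}.$$

Call period $s$ *regular* if $F(s)\le\Delta(s)$, and *saturated* otherwise. Saturation requires $J<\infty$ and implies $\Delta(s)=2^J\Delta(s-1)$. We have

$$e_i(s+1)=S^\tau\big(e_i(s)-d_i(s)\big)+\omega_i(s),\qquad\omega_i(s)\triangleq\sum_{t<\tau}S^{\tau-1-t}L_iz_i(s\tau+t).$$

Put $W(s)\triangleq1+\max_i\|\omega_i(s)\|$. The rounding error in coordinate $l$ is at most $\Delta(s)/(2N_l)$. Therefore $F(s+1)\le G(s)+W(s)$, where $G(s)=\Delta(s)/8$ in a regular period and $G(s)=\Lambda F(s)$ in a saturated one. Define

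$$V(s)\triangleq\begin{cases}\Delta(s),&s\text{ regular},\\ 8\Lambda F(s)^{1+\theta}\Delta(s)^{-\theta},&s\text{ saturated}.\end{cases}$$

Then $V(s)\ge\max\{F(s),\Delta(s)\}$, and $V(s)\ge8\Lambda F(s)$ in a saturated period. We claim that, on every sample path,

$$V(s+1)\le\tfrac12V(s)+8\Lambda\,(2W(s))^{1+\theta}.\tag{14}$$

Suppose first that $F(s+1)\le2W(s)$. Then $V(s+1)$ is at most $\max\{4W(s),\Delta(s)/2\}$ if $s+1$ is regular, and at most $8\Lambda(2W(s))^{1+\theta}$ otherwise. Thus (14) holds.

If instead $F(s+1)>2W(s)$, then $F(s+1)<2G(s)$, and there are three cases.

- If $s$ is regular, then $F(s+1)<\Delta(s)/4$. Hence $s+1$ is regular and $V(s+1)=V(s)/2$.
- If $s$ is saturated and $s+1$ is regular, then $V(s+1)\le\max\{4\Lambda F(s),\Delta(s)/2\}\le V(s)/2$.
- If both are saturated, then $V(s+1)\le(2\Lambda)^{1+\theta}2^{-J\theta}V(s)\le V(s)/2$.

This proves (14). Since $V(0)\le8\Lambda F(0)^{1+\theta}$, Minkowski's inequality applied to (14) bounds $\mathbb E[V(s)^2]$ uniformly. $\square$

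### 3.4 The data-rate theorem

The three lemmas now combine into the main result.

**Theorem 1.** *Suppose that Assumption 1 holds.*

1. *If $R$ is an interior point of $\mathcal R$, then some deterministic protocol with rates $R$ synchronizes the agents. It does not depend on the law of the initial states and noises.*
2. *If Assumption 2 also holds and some protocol with rates $R$ synchronizes the agents, then $R\in\mathcal R$.*

**Proof.** (1) Use the quantizer with $J=\infty$ and $\tau\ge m-1+D$, where $D$ is given by Lemma 2.

*Agreement on the scale.* At the start of period $s$, each agent evaluates (12) with $\max\{1,\|e_i(s)\|\}$ in place of $F(s)$. The largest of these proposals is $\Delta(s)$. All agents learn it in $m-1$ steps by repeatedly broadcasting the largest proposal they have seen.

A proposal $x$ is sent as the unary word for the positive integer $2+\log(x/\Delta(s-1))$. Its length is at most $2+\log(\Delta(s)/\Delta(s-1))$. By telescoping, an agent sends at most $(m-1)(2s+\log\Delta(s-1))$ such bits in the first $s$ periods. By Lemma 3, the expected long-run cost is at most $2(m-1)$ bits per period.

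*Addition.* Agent $i$ forms the integer whose digits are $q_{il}(s)+N_l\in\{0,\dots,2N_l\}$, in the mixed radix system with bases $2mN_l+1$. No carry occurs when these $m$ integers are added. Apply Lemma 2 with $N=\prod_l(2mN_l+1)$ during the next $D$ steps. Every agent learns $\sum_jd_j(s)$ and hence, by (13), $\sum_j\hat\xi_j(s+1)$. Nothing is sent in the rest of the period.

By (11), the rate of agent $i$ is at most $r_ih+O(\tau^{-1}\log\tau)$. This is below $R_i$ for large $\tau$, and the choice of $\tau$ does not involve the initial states or the noises.

*Control.* Choose $\Gamma$ so that $S+B\Gamma$ is Schur stable. For $k$ in period $s$, let $s'=\max\{s-D,0\}$ and $\tilde\xi_i(k)\triangleq S^{k-s'\tau}\hat\xi_i(s')$. The lag of $D$ periods will be needed in Theorem 2. Agent $i$ applies

$$u_i(k)=\Gamma\Big(\chi_i(k)+\tilde\xi_i(k)-\frac1m\sum_j\tilde\xi_j(k)\Big),\tag{15}$$

which uses only its own variables and a sum that it already knows.

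Averaging (15) gives $\bar u=\Gamma\bar\chi$. Since $\bar\chi(0)=0$, both $\bar\chi$ and $\bar u$ vanish identically, which proves (3).

Next, $\epsilon_i(k)\triangleq\xi_i(k)-\tilde\xi_i(k)$ equals $S^{k-s'\tau}e_i(s')$ plus the response to at most $(D+1)\tau$ noise samples. By Lemma 3, it has bounded second moments. The disagreement $\delta_i\triangleq\eta_i-\bar\eta$ satisfies

$$\delta_i(k+1)=(S+B\Gamma)\delta_i(k)+B\Gamma\big(\bar\epsilon(k)-\epsilon_i(k)\big)+L_iz_i(k)-\bar L_z(k).$$

This is a stable system whose input is bounded in mean square, so (4) follows from Minkowski's inequality.

(2) Fix $k$, let $X_i=\eta_i(0)$, and let $\Omega$ consist of $z$ and the shared randomness. Given $\Omega$, the messages sent before time $k$ form a protocol as in Section 3.1, with simultaneous messages ordered arbitrarily. The proof of Lemma 1 is unchanged if every quantity is conditioned on $\Omega$, and we use it in that form. Since the codes are prefix-free,

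$$H(\mathbf M_j\mid\Omega)\le kR_j+o(k).\tag{16}$$

Let $P$ select the coordinates that belong to eigenvalues outside the closed unit disk. Then $PS=S_uP$, where $|\det S_u|=2^h$ and $S_u^{-k}\to0$. With an independent standard Gaussian vector $\zeta$, set

$$Y\triangleq mP\bar\eta(k)+\zeta.$$

By (3), $Y$ differs from $S_u^k\sum_iPX_i+\zeta$ by a function of $\Omega$. We now bound the quantities in Lemma 1, using the fact that a covariance bound gives an upper bound on differential entropy. First,

$$I(X;Y\mid\Omega)=kh+H_d\Big(\sum_iPX_i+S_u^{-k}\zeta\ \Big|\ \Omega\Big)-H_d(\zeta)\le kh+O(1).$$

Second,

$$I(X;Y\mid\Omega)\ge I(X;Y\mid X_{\mathcal V\setminus j},\Omega)\ge kh+H_d(PX_j\mid X_{\mathcal V\setminus j},\Omega)-H_d(\zeta)\ge kh-O(1).$$

The last step follows from the chain rule, because $H_d(X\mid\Omega)>-\infty$ and the other coordinates of $X$ have finite variance.

Third, $\eta_i(k)$ is a function of $(X_i,\mathbf M_{\mathcal N_i},\Omega)$. Hence, by (4),

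$$I(X;Y\mid X_i,\mathbf M_{\mathcal N_i},\Omega)\le H_d\big(Y-mP\eta_i(k)\big)-H_d(\zeta)\le O(1).$$

Finally, $I(X_U;X_{U^c}\mid\Omega)\le H_d(X_U)+H_d(X_{U^c})-H_d(X\mid\Omega)<\infty$.

Thus $\varepsilon$ and $c$ can be chosen independently of $k$. From (5) and (16) we get $R_j\ge h$ and $p(\mathcal V)\le kh+O(1)$. From (6), for every nonempty proper $U$,

$$k\sum_{j\in\partial U}(R_j-h)+p(U\cup\partial U)\ge kh-o(k).$$

Along a subsequence, $p/(kh)$ converges to a nonnegative vector of total mass at most one. Increase it to a probability vector $\pi$. Then (1) holds for every nonempty proper $U$, and it is trivial for $U=\mathcal V$. $\square$

**Remark 1.** Part (2) uses only that each agent tracks the open-loop average with bounded error covariance. It therefore also applies to dynamic average consensus without exact consistency.

### 3.5 Event frequencies and explicit thresholds

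An event conveys information through both its content and its timing. As in the single-loop analysis of Pearson et al. (2017), we account for this by

$$\phi_b(f)\triangleq\max_{0\le x\le f}\big(bx+H_2(x)\big),$$

where $H_2$ is the binary entropy function. The function $\phi_b$ acts on vectors entrywise.

**Theorem 2.** *Suppose that Assumption 1 holds and that packets carry $b$ bits.*

1. *Suppose that the initial states and noises have uniformly bounded moments of some order greater than two. If $\phi_b(f)$ is an interior point of $\mathcal R$, then some protocol with frequencies $f$ synchronizes the agents.*
2. *If Assumption 2 holds and some protocol with frequencies $f$ synchronizes the agents, then $\phi_b(f)\in\mathcal R$.*

**Proof.** (1) Apply Lemma 2 with $R=\phi_b(f)$. Apply Lemma 3 with a small $\theta>0$, so that $J=O(\tau)$. A proposal for the scale now takes at most $J+2$ values. Using packet and silence as binary digits, the agents agree on $\Delta(s)$ within the first $\tau_0=O(\log\tau)$ steps of period $s$.

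By continuity, there is $x_i\in(0,f_i)$ with $bx_i+H_2(x_i)>r_ih$. In the remaining $\tau_1=\tau-\tau_0$ steps, agent $i$ sends exactly $\lfloor x_i\tau_1\rfloor$ packets. Their positions and contents encode

$$\log\binom{\tau_1}{\lfloor x_i\tau_1\rfloor}+b\lfloor x_i\tau_1\rfloor=\tau\big(bx_i+H_2(x_i)\big)-O(\log\tau)$$

bits. For large $\tau$, this exceeds $r_i\log N+c_0$, and the agent sends at most $f_i\tau$ packets in the whole period.

Carry out round $t\in\{1,\dots,D\}$ of the addition for period $s$ during period $s+t-1$. Each period then contains at most one copy of each round, so its messages fit. Their contents are known by the end of its first $\tau_0$ steps. The sum in (15) is available in time, and (3) and (4) follow as in Theorem 1.

(2) If $M_j(t)$ is a packet with probability $x$, its entropy is at most $bx+H_2(x)$. By concavity and continuity of this function, (16) holds with $R_j=\phi_b(f_j)$. The proof of Theorem 1(2) uses the rates only through (16). $\square$

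For equal rates, let $R^*$ be the least number such that $(R^*,\dots,R^*)\in\mathcal R$. We call $\mathcal G$ *$\kappa$-connected* if $m>\kappa$ and it remains strongly connected after the removal of any fewer than $\kappa$ agents.

**Corollary 1.** *Let $\mathcal G$ be strongly connected and $h>0$.*

1. *$R^*=h$ if and only if some agent is heard by all the others.*
2. *If $\mathcal G$ is $\kappa$-connected, then $R^*\le(1+\frac1\kappa)(1-\frac1m)h$. Equality holds if all in-degrees and out-degrees equal $\kappa$. In particular, $R^*\le2(1-\frac1m)h$ always, with equality on the directed ring.*
3. *If $\mathcal G$ is an undirected tree with $m\ge3$ in which exactly $a$ agents are adjacent to a leaf, then $R^*=(2-\frac1a)h$.*

**Proof.** Write the common rate as $(1+\sigma)h$ with $\sigma\ge0$. Condition (1) becomes

$$\sigma|\partial U|+\pi(U\cup\partial U)\ge1.\tag{17}$$

(1) If $\sigma=0$, taking $U=\{i\}$ shows that $\pi$ is supported in $\{i\}\cup\mathcal N_i$ for every $i$. Conversely, let $\pi$ be concentrated on an agent heard by all the others.

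(2) Take $\pi$ uniform and $\sigma=(m-\kappa-1)/(m\kappa)$, which gives the stated rate. If $U\cup\partial U=\mathcal V$, then (17) is trivial. Otherwise $\partial U$ separates the graph, so $|\partial U|\ge\kappa$ and (17) again holds. If all degrees equal $\kappa$, summing (17) over the singletons gives $m\kappa\sigma+\kappa+1\ge m$ for every $\pi$. This is the matching lower bound.

(3) Choose one leaf next to each of the $a$ agents. The resulting pairs are disjoint, so summing (17) over these leaves gives $a\sigma+1\ge a$.

Conversely, let $\sigma=1-1/a$, and let $\pi$ be uniform on the $a$ agents. If $a=1$, the tree is a star and part (1) applies. If $a\ge2$, then (17) holds whenever $|\partial U|\ge2$. If $|\partial U|=1$, then $U$ contains a leaf of the tree. Its neighbor lies in $U\cup\partial U$, so (17) holds as well. $\square$

## 4. Application to Event-based Distributed State Estimation

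We now turn to an estimation problem that has exactly the same thresholds. Sensor $i$ monitors its own process

$$x_i(k+1)=Ax_i(k)+w_i(k),\qquad y_i(k)=C_ix_i(k)+v_i(k),$$

and every sensor must estimate the average $\bar x(k)$. Each pair $(A,C_i)$ is detectable. The initial states and the i.i.d. noise sequences are zero-mean, Gaussian and mutually independent. The covariances of $x_i(0)$ and $v_i(k)$ are nonsingular.

The sensors communicate as in Section 2.1, with $y_i$ in place of $\eta_i$. Local estimates $\breve x_i(k)$ are called *stable* if $\sup_k\mathbb E\|\breve x_i(k)-\bar x(k)\|^2<\infty$ for every $i$. An estimate may use the messages heard up to time $k$.

### 4.1 A two-phase estimator

We use the separation of local filtering from fusion introduced by Yan et al. (2021).

*Phase I: local filtering.* Sensor $i$ computes the Kalman estimate $\hat x_i(k)$ of its own process and the increment $z_i(k)\triangleq\hat x_i(k+1)-A\hat x_i(k)$. By independence, the centralized Kalman estimate of $\bar x(k)$ is $\hat x(k)=\frac1m\sum_i\hat x_i(k)$.

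*Phase II: fusion.* Sensor $i$ runs (2) with $S=A$, $B=L_i=I$ and $\eta_i(0)=\hat x_i(0)$, under the protocol of Theorem 1 or 2. It outputs $\breve x_i(k)=\eta_i(k)$.

### 4.2 Stability analysis of local estimators

**Theorem 3.** *In the above model, let $\mathcal G$ be strongly connected. Define $h$ and $\mathcal R$ from $S=A$, and suppose that $h>0$.*

1. *If $R$ is an interior point of $\mathcal R$, the two-phase estimator can be run with rates $R$. It is stable, and $\frac1m\sum_i\breve x_i(k)=\hat x(k)$ for all $k$.*
2. *Every stable estimator with rates $R$ satisfies $R\in\mathcal R$.*

*Both statements hold for $b$-bit packets with frequencies $f$, with $\phi_b(f)$ in place of $R$.*

**Proof.** (1) By detectability, the local Kalman errors have bounded covariance. Hence $z_i(k)$ is zero-mean Gaussian with bounded covariance, and all of its moments are bounded. Theorems 1 and 2 therefore apply. Consistency gives $\bar\eta(k)=\hat x(k)$. The error $\breve x_i-\bar x=(\eta_i-\bar\eta)+(\hat x-\bar x)$ is then bounded in mean square.

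(2) Let $X_i=x_i(0)$, and let $\Omega$ consist of all noises and the shared randomness. The measurements of sensor $i$ are functions of $(X_i,\Omega)$, and $m\bar x(k)-A^k\sum_iX_i$ is a function of $\Omega$. The proofs of Theorems 1(2) and 2(2) thus apply to the messages sent up to time $k$, with $\bar x$ and $\breve x_i$ in place of $\bar\eta$ and $\eta_i$. $\square$

In this problem, then, making the estimates average exactly to the Kalman estimate does not raise the threshold.

**Remark 2.** The lower bound does not extend to sensors that all observe one common process. Their unstable components are then degenerate in the sense excluded by Assumption 2, and lower rates may suffice.

## 5. Numerical Example

Take $S=\operatorname{diag}(0.9,1.1)$ and an undirected ring of four agents, which are the matrix and graph in the example of Yan, Mo and Ishii (2022). Then $h\approx0.1375$. Corollary 1 with $\kappa=2$ gives $R^*=9h/8\approx0.1547$ bits per step.

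The factor $9/8$ is realized by a short code for eight digit sums, with indices taken modulo 4:

1. Two sums $a_i,b_i$ are aggregated at each agent $i$. This costs every agent six symbols.
2. Agent $i$ broadcasts $a_i$ and $b_i$.
3. Agent $i$ broadcasts $a_{i-1}+b_{i+1}$.

In the last step, agent $i$ hears $a_i+b_{i+2}$ and $a_{i+2}+b_i$, from which it recovers the two sums it lacks. Each agent sends nine symbols in all. Theorem 1 shows that no protocol, linear or not, improves this ratio.

For 8-bit packets, solving $8f+H_2(f)=R^*$ gives a threshold frequency of about $0.96\%$. If events carry no payload at all, the threshold is about $2.24\%$. These thresholds concern boundedness only, and our error bounds grow as they are approached.

On an undirected ring of 100 agents with unit weights, the eigenratio condition requires a Mahler measure below about $1.002$, so it fails for this $S$. Nevertheless, any common rate above $1.485h\approx0.204$ suffices.

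## 6. Conclusion

We have characterized, up to the boundary, the broadcast rates at which unstable stochastic linear agents can synchronize consistently over a known, fixed, strongly connected graph. Sufficiency holds for all noises with bounded second moments. Necessity holds for every protocol when the noises are exogenous and the initial states are nondegenerate. With a slightly higher moment, the same region gives the thresholds on event frequencies for packets of a fixed size. The best error at a given interior rate, and the case of lossy links, are not addressed here.
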